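# Critical Sets and the Exact Constant in Vapnik-Chervonenkis Bounds at a Fixed Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that some empirical frequency exceeds its mean by more than a fixed $\epsilon$, over a countable family of sets of VC dimension $V$. We assume that the critical value $p$ is unique and that $0<p<1-\epsilon$. Vayatis bounded this probability by a multiple of $n^{5V+21}e^{-nH(p+\epsilon,p)}$. We show that it equals $(K+o(1))\,n^V B_n$, where $B_n$ is the binomial tail of one critical set, provided the fractional part of $n(p+\epsilon)$ stays away from zero. This proviso cannot be dropped. No regularity of the family or of the distribution is required, and $V$ may be replaced by a local VC dimension. The constant $K$ is an explicit integral over the critical sets. It is positive exactly when they have positive Hausdorff measure in that dimension.

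## 1 Introduction

A Vapnik-Chervonenkis (VC) bound [18] has three ingredients: an exponential rate, a power of the sample size, and a constant. With the universal rate $2\epsilon^2$, Talagrand [17] obtained the power $V-1/2$. At fixed $\epsilon$ that rate is not exact. Vayatis [19, Theorem 4.1] (see also [20]) reached the exact rate $H(p+\epsilon,p)$ with the power $5V+21$. He conjectured that $V-1/2$ suffices, and that the probability has an asymptotic equivalent made of local contributions of the critical sets.

Later refinements include relative entropy bounds for half-lines [16] and normal-tail corrections for moderate deviations [13]. Exact constants are known for a single set [4] and for structured families, such as sliding windows [15, 9]. We know of no published result of this kind for general VC families.

The contribution of this paper is such a result, for fixed $\epsilon$ and a unique critical value in $(0,1-\epsilon)$. Apart from a lattice effect, the coefficient of $n^VB_n$ converges, and we compute its limit from the critical sets alone. When the limit is zero, we obtain a little-$o$ estimate but not the true order. Section 3 explains the form of the constant, Section 4 states the results, and Section 5 gives examples. The proofs are in the Appendix.

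## 2 Setting

### 2.1 Notations

Let $\Gamma$ be a countable family of measurable sets in a probability space $(\mathcal X,\mu)$, with VC dimension $1\le V<\infty$. Pointwise separable families reduce to this case. Let $\mu_n$ be the empirical measure of an i.i.d. sample $X(n)$, and put $N(C)=n\mu_n(C)$. Fix $\epsilon\in(0,1)$. A set $C$ is a *witness* if $\mu_n(C)-\mu(C)>\epsilon$, and

$$\rho_n=\Pr\{\Gamma\text{ contains a witness}\}.$$

The closure $\bar\Gamma$ of $\Gamma$ for the distance $\mu(C\Delta C')$ is compact. We write $\mathcal H^k$ for its $k$-dimensional Hausdorff measure, and $J=\{\mu(C):C\in\bar\Gamma\}$. Finally,

$$H(q',q)=q'\log\frac{q'}q+(1-q')\log\frac{1-q'}{1-q},$$

with the value $+\infty$ when $q'>1$.

### 2.2 Basic definitions

**Assumption 2.1** The function $q\mapsto H(q+\epsilon,q)$ has a unique minimizer $p$ on $J$, and $0<p<1-\epsilon$.

By strict convexity, uniqueness is automatic when $J$ is an interval meeting $(0,1-\epsilon)$.

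**Definition 2.2** The *critical sets* are the members of $\Gamma_p=\{C\in\bar\Gamma:\mu(C)=p\}$. An integer $v\ge1$ is a *local dimension* if every critical set has a neighbourhood $O$ such that $\Gamma\cap O$ has VC dimension at most $v$. One may always take $v=V$.

Let $\theta_n$ be the fractional part of $n(p+\epsilon)$, and put

$$a=\frac{p+\epsilon}p,\qquad b=\frac{1-p-\epsilon}{1-p},\qquad k_n=\lfloor n(p+\epsilon)\rfloor+1 .$$

By Stirling's formula, a given critical set is a witness with probability

$$B_n=\Pr\{\mathrm{Bin}(n,p)\ge k_n\}\sim\frac{(b/a)^{1-\theta_n}\,e^{-nH(p+\epsilon,p)}}{(1-b/a)\sqrt{2\pi n(p+\epsilon)(1-p-\epsilon)}}.\tag{1}$$

## 3 Heuristics - Counting Clumps

This section is motivation only. For a finite family of critical sets,

$$\rho_n=B_n\sum_C\mathbb E\Big[\frac1{\text{number of witnesses}}\ \Big|\ C\text{ is a witness}\Big].$$

This is the harmonic mean formula of Aldous [1]. Witnesses come in clumps of diameter about $1/n$. If $\Gamma_p$ were a smooth manifold of dimension $v$, we would therefore expect $\rho_n\sim Kn^vB_n$, with $K$ the integral of the mean inverse volume of a rescaled clump.

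An arbitrary VC family comes with no parametrization. Moreover, a single sample point can change the answer by a constant factor, so irregular parts of $\Gamma$ might contribute even when they have no volume. Most of the proof deals with these two difficulties.

## 4 Distribution-Dependent VC Asymptotics - Results

**Theorem 4.1** *Fix $\epsilon$, suppose Assumption 2.1, and let $v$ be a local dimension. Formula (3) below defines a finite measure $\kappa$ on $\Gamma_p$ with the same null sets as $\mathcal H^v$. Put $K=\kappa(\Gamma_p)$.*

*(i) Along every sequence of integers with $\inf\theta_n>0$, and along all integers if $p=\min J$,*

$$\rho_n=(K+o(1))\,n^v\,B_n .\tag{2}$$

*(ii) Along all integers, the limit points of $\rho_n/(n^vB_n)$ lie in $[K,(a/b)K]$.*

*(iii) Suppose $K>0$, and let $C_n\in\Gamma$ be any measurably chosen witness. Along the sequences in (i), the law of $C_n$, given that a witness exists, converges weakly to $\kappa/K$.*

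We now describe $\kappa$. A *chart* is a bi-Lipschitz map $F$ from a compact set $E\subset\mathbb R^v$ into $\bar\Gamma$. Up to an $\mathcal H^v$-null set, $\Gamma_p$ is the disjoint union of the images of countably many charts $F_j$ (Lemma A.4).

At almost every $t$ in the domain of a chart there is a finite measure $\bar\sigma_t$ on the unit sphere of $\mathbb R^v$. It records the directions in which $t$ must move for points to enter $F(t)$ (Lemma A.5). Take a Poisson process of pairs $(u,r)$ with intensity $\bar\sigma_t(du)\,(a1_{r<0}+b1_{r>0})\,dr$, and an independent integer $Z\ge0$ with $\Pr\{Z\ge i\}=(b/a)^i$. Set

$$\xi_t(h)=\sum_{(u,r)}\big(1_{\langle u,h\rangle>r}-1_{0>r}\big),\qquad W_t=\mathrm{Leb}\{h\in\mathbb R^v: Z+\xi_t(h)\ge0\}.$$

Then

$$\kappa(A)=\sum_j\int_{F_j^{-1}(A)}\mathbb E[1/W_t]\,dt .\tag{3}$$

Non-critical sets do not appear in (3). An intermediate step of the proof gives the following bound for every $n$.

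**Proposition 4.2** *Under Assumption 2.1, $\rho_n\le c\,n^{V-1/2}e^{-nH(p+\epsilon,p)}$, where $c$ depends only on $V$, $\epsilon$ and $J$.*

Theorem 4.1 says that this order is attained if $\mathcal H^V(\Gamma_p)>0$. Otherwise $c$ can be replaced by $o(1)$.

## 5 Examples

In the concrete examples below, $\mu$ is uniform on $[0,1]$.

**Local dimension one.** Since $\mu(F(t))$ is constant, $\bar\sigma_t$ has equal masses at $\pm1$. In units of length, $Z+\xi_t$ is a two-sided random walk with downward rate $a/2$ and upward rate $b/2$. It is reversible for the measure $\pi(i)=(1-b/a)(b/a)^i$ on $\mathbb Z$. By stationarity, $\mathbb E[1/W_t]$ is the rate of last passages from $0$ to $-1$, namely $\pi(0)\,(a/2)\,(1-b/a)$. Hence, whenever $v=1$,

$$K=\frac{(a-b)^2}{2a}\,\mathcal H^1(\Gamma_p).$$

For the intervals of length $p$ we have $\mathcal H^1(\Gamma_p)=2(1-p)$. We recover the classical scan statistic estimate $\rho_n\sim(n\epsilon/p)\Pr\{\mathrm{Bin}(n,p)=k_n\}$ (compare [15]).

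**Every dimension occurs.** Cut $[0,1]$ into $V$ equal blocks. In each block, let a half-open window of length $p/V$ slide over a distance $\min(p,1-p)/V$. The unions of these windows have VC dimension $V$, are all critical, and form a cube for the $\ell_1$ distance. Thus $K>0$ with $v=V$.

**The lattice condition is needed.** Take $p=1/4$, a small rational $\epsilon$, and a closed nowhere dense set $E\subset[0,p/2]$ of positive measure. The sets $[t,\,t+p-\mathrm{dist}(t,E)/2)$, $0\le t\le p/2$, have $V=1$ and $K>0$. Each critical set is a limit of sets of smaller measure. So when $\theta_n=0$, a critical set with $k_n-1$ points already produces a witness. By Lemma A.10, the upper end in (ii) is attained.

## 6 Conclusions and Open Questions

Under Assumption 2.1, the critical sets determine the coefficient of $n^vB_n$, up to the lattice effect. When this coefficient is positive, they also determine where the deviation occurs.

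Two questions are not settled here. One is the true order of $\rho_n$ when $\mathcal H^v(\Gamma_p)=0$, for instance when $\Gamma_p$ is finite. The other is the uniformity of (2) as $\epsilon\to0$.

## Appendix - Proof of Theorem 4.1 and Proposition 4.2

Steps 1 to 3 provide charts and tangent data. Step 4 shows that a random net of critical sets realizes almost all the relevant traces. Steps 5 and 6 turn this into probabilities. We work in dimension $V$ until the last paragraphs. The letter $c$ denotes constants independent of $n$.

### Conventions and quoted results

Replace $x$ by $(1_C(x))_{C\in\Gamma}$, and $\mathcal X$ by the support of the image of $\mu$. Then $\mathcal X$ is compact and metrizable, the members of $\Gamma$ are clopen, and no VC dimension has increased.

For $A\subset\bar\Gamma$, let $T_A(m)$ be the expected number of traces of $A$ on $X(m)$, and let $\Omega_n(A)$ be the event that $A$ contains a witness. Both are computed on a countable dense subset of $A$. Convergent sequences of sets have a.e. convergent subsequences. Hence the choice of this subset is almost surely irrelevant, and its VC dimension is at most $V$ off a null set. A *cell* consists of the members having a given trace.

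**(P) Packing** (Haussler [12]). If $A$ is finite and $r$-separated, then $|A|\le2T_A(m)$ for $m\ge4V/r$.

Indeed, consider the trace of a uniform member of $A$ on $m+1$ points. By [12], the expected conditional variances of each coordinate given the others sum to at most $V$. By symmetry, $\frac r2(1-T_A(m)/|A|)\le V/(m+1)$.

**(G) A criterion for charts.** Let $\tau$ be a finite measure on a compact metric space of finite $\mathcal H^V$ measure, and let $\phi$ be a Lipschitz map from that space to $\mathbb R^V$. Take $V$ circular cones that are independent, meaning that any choice of one nonzero vector from each is a basis. An *$i$-fragment* is a bi-Lipschitz map $\gamma$ on a compact subset of $\mathbb R$ such that $(\phi\circ\gamma)'$ is a.e. a nonzero vector of the $i$th cone.

Suppose that, for each $i$, $\tau$ vanishes on every Borel set that meets all $i$-fragments in zero length. Then $\tau\ll\mathcal H^V$, and $\tau$ is carried by the disjoint images of countably many charts.

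This combines four results. The hypothesis gives $V$ independent Alberti representations [5, Lemma 2.4]. Hence $\phi_*\tau\ll\mathrm{Leb}$ [11, Lemma 3.2 and proof of Lemma 3.3], and so $\tau\ll\mathcal H^V$. The set where the density is positive is then rectifiable [6, Theorem 1.1], and [14] supplies the charts.

### Step 1. Corners

For a tuple $w$ of $k$ points, a *$w$-cube* is a family of $2^k$ members of $\Gamma$ that shatters $w$. Let $L(w)$ be the compact set of those $C\in\bar\Gamma$ whose every neighbourhood contains a $w$-cube. The relation $C\in L(w)$ is a $G_\delta$.

For a $V$-tuple $x$, the set $L(x)$ has at most one element. Otherwise, take cubes very close to two different elements. Some point then belongs to all the members of one cube and to none of the other, so $V+1$ points are shattered.

Call $x$ a *corner* if $L(x)\neq\emptyset$, and write $L(x)=\{\Phi(x)\}$. The map $\Phi$ is Borel and symmetric. Let $P$ be the restriction of $\mu^{\otimes V}$ to the corners, and put $\tau=\Phi_*P$.

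**Lemma A.1** *For closed $A\subset\bar\Gamma$, we have $\limsup_m V!\,m^{-V}T_A(m)\le\tau(A)$ and $\mathcal H^V(A)\le c\,\tau(A)$.*

*Proof.* We use an averaged form of Sauer's induction. Let $Q_k(m)$ be the expected number of cells of $A$ on $X(m)$ that shatter $k$ further independent points. Thus $Q_0=T_A$ and $Q_k(0)\le1$. Adding a point splits such a cell into two such cells only if the cell shatters all $k+1$ points. Therefore

$$Q_k(m+1)\le Q_k(m)+Q_{k+1}(m).\tag{4}$$

At most one cell shatters a given $V$-tuple, since two cells differ at a sample point. So $Q_V(m)$ is the probability of an event, and these events decrease with $m$.

By the VC theorem, the largest cell diameter tends to zero almost surely. If all the events occur, the nested cells therefore shrink to a point of $A$, and the tuple is a corner with $\Phi\in A$. Hence $\lim Q_V\le\tau(A)$. Summing (4) $V$ times gives the first claim, and (P) then gives the second. ∎

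The same recursion gives $Q_1(m)\le cm^{V-1}$.

### Step 2. Existence of charts

Write a corner as $(w,y)$ with $w\in\mathcal X^{V-1}$, and put $C=\Phi(w,y)$. Let $P_C$ be the conditional law of the corner given $C$, and $P_{w,C}$ that of $y$ given $(w,C)$.

A labelling of some points is *$w$-realized* if all the members of some $w$-cube induce it. No pair of points has all four labellings $w$-realized. The next lemma adapts to this situation the tree structure of families of VC dimension one (see [7]).

**Lemma A.2** *There is a measurable $\chi(w,C,y)\in\{-1,0,1\}$, nonzero $P$-a.e., with the following properties.*

*(a) If $\chi(w,C,y)=\chi(w,C,y')\ne0$, then the labellings $00$ and $11$ of $(y,y')$ are $w$-realized.*

*(b) For a.e. $w$, the image of $\mu$ under $\Phi(w,\cdot)$ is length measure on a countable union of isometric copies $s\mapsto C_s$ of compact subsets of $\mathbb R$. At almost every point $C$ of this union, along one of the copies, $s\mapsto1_{C_s}\mu$ has weak\* derivative $\nu_{w,C}=\chi(w,C,\cdot)P_{w,C}$.*

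*Proof.* Fix $w$. Put $\varphi=\Phi(w,\cdot)$ and let $Y$ be its domain. For $D\in L(w)$, choose $w$-cubes within $2^{-j}$ of $D$. By Borel-Cantelli, for a.e. $y$ all their members eventually give $y$ the label $1_D(y)$. This yields our first fact.

**(F1)** Four members of $L(w)$ cannot shatter a set of pairs of positive measure.

**(F2)** There is no $Y'\subset Y$ of positive measure and label $\ell$ such that, for all $y\in Y'$, $1_{\varphi(y)}=\ell$ a.e. on $Y'$.

To prove (F2), suppose the contrary. Cubes for $(w,y)$ close to $\varphi(y)$ show that $(0,\ell)$ and $(1,\ell)$ are $w$-realized on almost every $(y,y')\in Y'\times Y'$. By symmetry, so is $(\ell,1-\ell)$. Each $y\in Y'$ receives the label $1-\ell$ from some $w$-cube. There are countably many cubes, so one of them serves a subset of positive measure. Almost every pair in that subset has all four labellings, which is impossible.

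Take $D\ne D'$ in a countable dense subset of $L(w)$, and put $U=D\Delta D'$. By (F1), the sets $(C\Delta D)\cap U$, $C\in L(w)$, form a chain modulo null sets. Denote them by $U_s$, where $s=\mu(U_s)$ ranges over a compact set $I$.

Again by (F1), the sets $(C\Delta D)\setminus U$ belonging to different values of $s$ are disjoint. So, for all but countably many $s\in I$, the only corresponding member of $L(w)$ is $C_s=D\Delta U_s$. Let $I_0$ be a countable dense subset of $I$ containing these exceptions, the extremes of $I$, and the endpoints of its gaps. The *segment* $\Lambda=\{C\in L(w):C\Delta D\subset U\}$ is isometric to a compact set between $I\setminus I_0$ and $I$.

Choose increasing versions of $U_s$ for $s\in I_0$, and put $\psi(y)=\inf\{s\in I_0:y\in U_s\}$ for $y\in U$. Then $\mu\{\psi\le s\}=s$ for $s\in I$. So the distribution of $\psi$ is Lebesgue measure on $I$ plus one atom for each gap. We distinguish three cases, each up to null sets.

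- If $\psi(y)=s\notin I_0$, take members of $L(w)$ whose parameters lie in $I_0$ and tend to $s$ from both sides. They converge to $C_s$ by compactness, and the two sides give $y$ opposite labels. Hence $y\in Y$ and $\varphi(y)=C_s$.
- On a level set of $\psi$ of positive measure, each member of $L(w)$ agrees with $D$ or with its complement. By (F2), this level set misses $Y$.
- Off $U$, the members of $\Lambda$ agree with $D$. By (F2), $\varphi(y)\notin\Lambda$ for $y\in Y\setminus U$.

Thus $\varphi^{-1}(\Lambda)=\psi^{-1}(I\setminus I_0)$ modulo null sets, and $\varphi_*\mu$ is length measure on $\Lambda$. For continuous $f$,

$$\int_{C_s}f\,d\mu=\int_Df\,d\mu+\int_{\psi\le s}f\,(1_{D'}-1_D)\,d\mu .$$

Lebesgue's differentiation theorem, applied to a countable dense set of $f$, gives the derivative $(1_{D'}-1_D)P_{w,C_s}$.

All the members of $L(w)$ agree off the union of the sets $U$. By (F2), this union contains almost all of $Y$, so the segments carry $\varphi_*\mu$.

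Given $(w,C)$, take the first pair $(D,D')$ whose segment contains $C$. Put $\chi=1$ if the cubes approximating $D$ and $D'$ eventually give $y$ the labels $0$ and $1$ respectively. Put $\chi=-1$ in the reverse case, and $\chi=0$ otherwise. Then (a) and (b) hold. The dense subsets can be chosen measurably in $w$, because $L$ has a Borel graph and compact values. ∎

**Lemma A.3** *The following holds for $\tau$-a.e. $C$. Suppose that $\nu_{w,C}=\langle e(w),u\rangle\sigma$ for $P_C$-a.e. $w$, where $\sigma$ is a finite measure on $\mathcal X$ and $e,u$ are measurable with values in some $\mathbb R^r$. Then, under $P_C$, the law of each $x_i$ is absolutely continuous with respect to $\sigma$, and $u(x_1),\dots,u(x_V)$ are almost surely linearly independent.*

*Proof.* We have $P_{w,C}=|\langle e(w),u\rangle|\sigma$. Also $\chi(w,C,\cdot)$ is the sign of $\langle e(w),u\rangle$, $\sigma$-a.e. where this product is nonzero. Since $P_C$ is exchangeable, absolute continuity follows. Moreover $\langle e(x_{-i}),u(x_i)\rangle\ne0$ a.s., where $x_{-i}$ omits the $i$th coordinate. It remains to prove that $\langle e(x_{-i}),u(x_j)\rangle=0$ a.s. for $j\ne i$.

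Single out any coordinate $y_0$ of $w$, and write $w=(z,y_0)$. Suppose that $\langle e(z,y_0),u(y_0)\rangle\ne0$ with positive probability. Fix a typical $z$ for which this remains true under the conditional law $Q$ of $y_0$. By exchangeability, $Q$ is a mixture of the laws $P_{w,C}$, so $Q\ll\sigma$.

By continuity of the scalar product, there is a set of positive $Q$-measure on which $\langle e(z,y),u(y')\rangle$ has one nonzero sign for all $y,y'$. Draw $y_1,y_2,y_3$ independently from $Q$ conditioned on this set. Almost surely, each $\chi((z,y_i),C,\cdot)$ takes the same nonzero value at the two other points.

By Lemma A.2(a), $\Gamma$ induces every labelling of $(z,y_1,y_2,y_3)$ in which two of the $y_i$ have equal labels. Every labelling is of this kind. So $V+1$ points are shattered, a contradiction. ∎

**Lemma A.4** *The measures $\tau$ and $\mathcal H^V$ on $\bar\Gamma$ have the same null sets, and they are carried by the disjoint images of countably many charts.*

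*Proof.* By Lemma A.3, for a.e. $C$ the law of $\nu_{w,C}$ is not carried by a subspace of dimension less than $V$. So there are $V$ continuous functions $f=(f_1,\dots,f_V)$ and $V$ independent cones such that $\int f\,d\nu_{w,C}$ falls in the interior of each cone with positive $P_C$-probability. The functions and cones can be taken from fixed countable collections. Restrict $\tau$ to a Borel set on which they are constant, and put $\phi(C)=\int_Cf\,d\mu$.

Suppose that a Borel subset $A$ meets all $i$-fragments in zero length. By Lemma A.2(b), the event that $C\in A$ and $\int f\,d\nu_{w,C}$ is interior to the $i$th cone is $P$-null. Hence $\tau(A)=0$. Now apply (G) and Lemma A.1. ∎

### Step 3. Tangent data

Let $F:E\to\bar\Gamma$ be a chart. Whitney's construction extends $F$ to a Lipschitz map from $\mathbb R^V$ to the $[0,1]$-valued functions in $L^1(\mu)$. Fix a jointly measurable version $F(t,x)$, and regard $L^1(\mu)$ as a subspace of $C(\mathcal X)^*$.

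By [3, Theorems 3.2 and 3.5], at a.e. $t$ the map $F$ has a weak\* differential, which we write as $h\mapsto\langle u_t,h\rangle\sigma_t$ with $|u_t|=1$, and

$$\|F(s)-F(s')\|_1=\int|\langle u_t,s-s'\rangle|\,d\sigma_t+o(|s-t|+|s'-t|).\tag{5}$$

Call such a $t\in E$ *regular* if it is also a density point of $E$. The measure $\bar\sigma_t$ of Section 4 is the image of $\sigma_t$ under $u_t$.

**Lemma A.5** *(a) Let $t$ be regular, and let $t_0^n,\dots,t_l^n\in E$ satisfy $n(t_j^n-t)\to h_j$. For nonconstant $\omega\in\{0,1\}^{l+1}$,*

$$n\,\mu\{x:F(t_j^n,x)=\omega_j\ \forall j\}\to(\bar\sigma_t\otimes\mathrm{Leb})\{(u,r):1_{\langle u,h_j\rangle>r}=\omega_j\ \forall j\}.$$

*(b) For $P$-a.e. corner $x$ with $\Phi(x)=F(t)$, $t\in E$, the vectors $u_t(x_i)$ are linearly independent, and $F(t+h/n,x_i)\to1_{\langle u_t(x_i),h\rangle>0}$ locally in measure in $h$.*

*Proof.* (a) The measures $n(F(t_j^n)-F(t_i^n))\mu$ converge weak\*, and by (5) their norms converge to the norm of the limit. So their positive parts converge to $\langle u_t,h_j-h_i\rangle_+\sigma_t$.

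Along a subsequence, the restrictions of $n\mu$ to the sets in the statement therefore converge to measures $g_\omega\sigma_t$ satisfying

$$\sum_{\omega:\ \omega_j=1,\ \omega_i=0}g_\omega=\langle u_t,h_j-h_i\rangle_+ .$$

Thus $g_\omega>0$ forces $\omega$ to be obtained by thresholding the numbers $\langle u_t,h_j\rangle$. Taking $i$ and $j$ adjacent to the threshold, we find

$$g_\omega=\Big(\min_{\omega_j=1}\langle u_t,h_j\rangle-\max_{\omega_i=0}\langle u_t,h_i\rangle\Big)_+ ,$$

which proves (a).

(b) By Lemma A.4, $t$ is almost surely regular. By Lemma A.2(b), $F(t)=C_s$ is almost surely a limit of other points $C_{s'}=F(t')$, $t'\in E$, of its segment. The quotients $(t'-t)/(s'-s)$ are bounded, and any limit point $e$ satisfies $\nu_{w,C}=\langle e,u_t\rangle\sigma_t$. Lemma A.3 gives the independence. It also shows that the law of $(t,x_i)$ is absolutely continuous with respect to $\sigma_t(dx)\,dt$.

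We now use functions of bounded variation, following an idea of Cheeger and Kleiner [10]. By Fatou's lemma applied to difference quotients, $F_x=F(\cdot,x)$ is locally of bounded variation for a.e. $x$. Integration by parts gives

$$DF_x(dt)\,\mu(dx)=u_t(x)\,\sigma_t(dx)\,dt .$$

Apply the coarea formula and De Giorgi's blow-up theorem [2, Theorems 3.40 and 3.59]. At $|DF_x|$-a.e. $t$, some level set $\{F_x>\alpha\}$ with $0<\alpha<1$ blows up to the half-space $\{\langle u_t(x),h\rangle>0\}$. On $E$, the function $F_x$ is a.e. the indicator of this level set. So the asserted convergence holds for $\sigma_t(dx)\,dt$-a.e. $(t,x)$ with $t$ regular. ∎

### Step 4. Almost all traces come from a net

Let $F:E\to\Gamma_p$ be a chart. Finitely many charts with disjoint images can be merged by translating their domains apart, so $\tau(\Gamma_p\setminus F(E))$ can be made arbitrarily small. The *net* $G$ is the image under $F$ of a Poisson process of intensity $\lambda n^V$ on $E$, independent of the sample. The expectation in $T_G$ includes the net.

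**Lemma A.6** *For every integer $M\ge1$,*

$$\lim_{\lambda\to\infty}\liminf_n V!\,(Mn)^{-V}T_G(Mn)\ge\tau(F(E)).$$

*Consequently $V!\,m^{-V}T_{\Gamma_p}(m)\to\tau(\Gamma_p)$.*

*Proof.* A subset $S$ of the sample is *strongly shattered* if $2^{|S|}$ traces agree outside $S$. The number of traces is at least the number of strongly shattered subsets [8]. It therefore suffices to bound from below the probability that $G$ strongly shatters the first $V$ points.

Suppose these points form a corner as in Lemma A.5(b), and put $r=\lambda^{-1/(2V)}$. Each of the $2^V$ labellings is induced on a part of the ball $|s-t|\le r/n$ in $E$ whose volume is asymptotically at least $c_x(r/n)^V$, with $c_x>0$. So, in the limit, the net meets all these parts with probability at least $1-2^Ve^{-c_x\sqrt\lambda}$.

Choose one net element from each part. They are within $cr/n$ of each other, so they agree on the other sample points with probability at least $1-cMr$. Fatou's lemma gives the inequality. The consequence follows by enlarging the chart and using Lemma A.1. ∎

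Fix $\eta\in(0,1)$ and put

$$A_\delta=\{C\in\bar\Gamma:|\mu(C)-p|\le\delta\},\qquad A_{\delta,n}=\{C\in A_\delta:|\mu(C)-p|\ge\eta/n\}.$$

**Lemma A.7** *For every $M$, $\ \lim_{\delta\to0}\limsup_n n^{-V}T_{A_{\delta,n}}(Mn)=0$.*

*Proof.* Consider the cells of $A_\delta$ on $X(Mn)$, using a countable subset that is dense in $A_\delta$, in $A_{\delta,n}$ and in $\Gamma_p$. The *disagreement region* of a cell is the set of points where its members do not all agree. The measures of these regions have expected sum $Q_1(Mn)\le cn^{V-1}$. So, on average, at most $cn^V/R$ of them have measure above $R/n$.

In each remaining cell that meets $A_{\delta,n}$, choose $C\in A_{\delta,n}$. For every critical $C'$ in the cell, $C\Delta C'$ lies in the disagreement region and has measure at least $\eta/n$. It thus occupies at least a fraction $\eta/R$ of the region.

By the VC theorem, some number $l=l(V,\eta/R)$ of random points of the region meet all these differences with probability at least $3/4$. If there is any such $C'$, then $M'n$ new sample points put at least $l$ points in the region with probability at least $3/4$, for some $M'=M'(l,\eta)$. Hence, with probability at least $1/2$, the trace of $C$ on the enlarged sample is not a trace of $\Gamma_p$.

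Different cells give different traces. With $m=(M+M')n$, we obtain

$$T_{A_{\delta,n}}(Mn)\le cn^V/R+2\big(T_{A_\delta}(m)-T_{\Gamma_p}(m)\big).$$

By Lemmas A.1 and A.6, the last difference is at most $(\tau(A_\delta\setminus\Gamma_p)+o(1))\,m^V/V!$. Let $n\to\infty$, then $\delta\to0$, then $R\to\infty$. ∎

### Step 5. From traces to probabilities

We use a second sample, as in [18]. Fix $0<q_0<\min(p,1/5)$ with $2(5q_0)^\epsilon<e^{-H(p+\epsilon,p)}$. By Chebyshev's inequality, we can fix an integer $M$ such that

$$\Pr\{n\le\mathrm{Bin}(Mn,q)\le(M-1)n\}\ge1/2\qquad(n\ge1,\ q_0\le q\le1-\epsilon).$$

Write $\beta_n(q,j)=\Pr\{\mathrm{Bin}(n,q)=j\}$.

**Lemma A.8** *Let an event $\mathcal E$ and a set $\hat C$ be determined by $X(n)$, and put $\hat q=\mu(\hat C)$. Let $\mathcal T$ be a family of subsets of $\{1,\dots,Mn\}$ that depends on $X(Mn)$ equivariantly under permutations. Let $\pi_j\ge0$ be numbers. Suppose that on $\mathcal E$ we have $q_0\le\hat q\le1-\epsilon$ and $\beta_n(\hat q,N(\hat C))\le\pi_{N(\hat C)}$, and that the trace of $\hat C$ on $X(Mn)$ is in $\mathcal T$. Then*

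$$\Pr(\mathcal E)\le2\,\mathbb E|\mathcal T|\sum_j\pi_j .$$

*Proof.* Put $m=(M-1)n$ and $\mathcal E_j=\mathcal E\cap\{N(\hat C)=j\}$. Let $\mathcal T_r$ consist of the members of $\mathcal T$ of size $r$. For $n\le r\le m$, a random permutation of the sample gives

$$\mathbb E\big[1_{\mathcal E_j}\beta_m(\hat q,r-j)\big]\le\mathbb E|\mathcal T_r|\ \binom nj\binom m{r-j}\Big/\binom{n+m}r .$$

The last ratio equals $\beta_n(q,j)\beta_m(q,r-j)/\beta_{n+m}(q,r)$ for every $q\in(0,1)$. Hence

$$\mathbb E\big[1_{\mathcal E_j}\beta_{n+m}(\hat q,r)\big]\le\pi_j\,\mathbb E|\mathcal T_r| .$$

Sum over $r$, and then over $j$. ∎

**Lemma A.9** *There are $c,c'>0$, depending only on $V,\epsilon,J$, such that for all $A\subset\bar\Gamma$ and all $n$,*

$$\Pr\Omega_n(A)\le cB_n\big(T_A((M+4V)n)+e^{-c'n}\big).$$

*Moreover $\Pr\Omega_n(\bar\Gamma\setminus A_\delta)=o(B_n)$ for every $\delta>0$.*

*Proof.* First consider witnesses of measure below $q_0$, and add $m=\lceil n/q_0\rceil$ points. By Markov's inequality, a chosen witness contains at most $5n$ of the $n+m$ points with probability at least $1/2$. After a random permutation, a trace of that size has more than $n\epsilon$ points among the first $n$ with probability at most $2^n(5q_0)^{n\epsilon}$. By Sauer's lemma and the choice of $q_0$, these sets contribute at most $cB_ne^{-c'n}$.

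Sets of measure above $1-\epsilon$ are never witnesses. Cut the rest of $A$ into slabs $S_i=\{C:i\le n\mu(C)<i+1\}$, and let $q_i\in J$ be the infimum of the measures in $S_i$. On $S_i$ we have $\beta_n(\mu(C),j)\le e^{1/q_0}\beta_n(q_i,j)$. Lemma A.8 gives

$$\Pr\Omega_n(S_i)\le2e^{1/q_0}\,T_{S_i}(Mn)\,\Pr\{\mathrm{Bin}(n,q_i)>n(q_i+\epsilon)\}.$$

When $|q_i-p|\ge\delta$, the last probability is exponentially smaller than $B_n$, by Chernoff's bound and Assumption 2.1. With Sauer's lemma this proves the second claim. For $q_i$ near $p$, the analogue of (1) holds uniformly. So that probability is at most $cB_n$ in all cases.

Finally, in a cell of $A$ on $X(Mn)$, choose one member from each slab that the cell meets. Those from slabs of equal parity are $1/n$-separated. By (P), the number of these slabs is at most four times the expected number of traces of the cell on $4Vn$ new points. Summing over cells gives $\sum_iT_{S_i}(Mn)\le4T_A((M+4V)n)$. ∎

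Proposition 4.2 follows from this lemma, Sauer's lemma and (1).

### Step 6. The limit

Let $k=n(p+\epsilon)+O(1)$ be an integer, and put $B=\Pr\{\mathrm{Bin}(n,p)\ge k\}$. The next lemma does not use the VC property, so it holds for charts of any dimension.

**Lemma A.10** *For a chart $F:E\to\Gamma_p$, we have $0<W_t<\infty$ a.s. at every regular $t$, and*

$$\frac{\Pr\{\exists C\in G:N(C)\ge k\}}{n^VB}\to\int_E\mathbb E\,\frac{1-e^{-\lambda W_t}}{W_t}\,dt .$$

*Proof.* Put $W^n=n^V\mathrm{Leb}\{s\in E:N(F(s))\ge k\}$. The probability in the statement is $\mathbb E(1-e^{-\lambda W^n})$. By Fubini's theorem, the left side equals

$$\int_E\mathbb E\Big[\frac{1-e^{-\lambda W^n}}{W^n}\ \Big|\ N(F(t))\ge k\Big]dt .$$

The function $(1-e^{-\lambda W})/W$ is bounded and continuous on $[0,\infty)$. So it suffices to prove that, for regular $t$, the conditional law of $W^n$ converges to that of $W_t$. Put $C=F(t)$.

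The ratio $\beta_n(p,j+1)/\beta_n(p,j)$ decreases in $j$, and tends to $b/a$ when $j=k+O(1)$. Hence, conditionally, $N(C)-k$ converges in law to $Z$. Also $z^{N(C)-k}$ has bounded conditional mean for $z=\sqrt{a/b}$.

Given $N(C)=j$, the sample consists of $j$ points drawn from $\mu(\cdot\mid C)$ and $n-j$ points drawn from $\mu(\cdot\mid C^c)$. By Lemma A.5(a) and the Poisson limit theorem, the finite-dimensional laws of $N(F(t+h/n))-k$ converge to those of $Z+\xi_t(h)$, as long as the arguments lie in $E$. Since $t$ is a density point, the contribution of $|h|\le R$ to $W^n$ converges in all moments. It is bounded, so it converges in law.

For the remainder, let $C'$ be critical with $\mu(C\Delta C')=d$. Given $N(C)=j\ge k$, the difference $N(C')-j$ is distributed as $\mathrm{Bin}(n-j,\frac d{2(1-p)})-\mathrm{Bin}(j,\frac d{2p})$, with independent terms. Therefore

$$\mathbb E\big[z^{N(C')-j}\mid N(C)=j\big]\le c\,e^{nd(z-1)(b-a/z)/2}=c\,e^{-nd(\sqrt a-\sqrt b)^2/2}.$$

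By Markov's inequality, $\Pr\{N(C')\ge k\mid N(C)\ge k\}$ obeys a bound of the same form. As $F$ is bi-Lipschitz, the contribution of $|h|>R$ has mean at most $c\int_{|h|>R}e^{-|h|/c}dh$, uniformly in $n$. This proves the convergence, and shows that $\mathbb EW_t<\infty$. Finally, $W_t>0$ because $\xi_t$ vanishes near $0$. ∎

**Lower bound.** Take $k=k_n$. A witness in $G$ almost surely yields a witness in $\Gamma$. Let $\lambda\to\infty$ in Lemma A.10 and enlarge the chart. By monotone convergence,

$$\liminf\rho_n/(n^VB_n)\ge\kappa(\Gamma_p).\tag{6}$$

So $\kappa$ is finite, by Proposition 4.2. Since $\mathbb E[1/W_t]>0$, it has the same null sets as $\mathcal H^V$ on $\Gamma_p$.

**Upper bound.** Choose $k$ so that every witness with $|\mu(C)-p|<\eta/n$ has $N(C)\ge k$. We may take $k=k_n$ if $\theta_n\ge\eta$ or if $p=\min J$. We may always take $k=k_n-1$, and then $B\sim(a/b)B_n$.

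Let $\mathcal E$ be the event that such a witness exists although no member of $G$ has $N(C)\ge k$. Then

$$\rho_n\le\Pr\Omega_n(\bar\Gamma\setminus A_\delta)+\Pr\Omega_n(A_{\delta,n})+\Pr\{\exists C\in G:N(C)\ge k\}+\Pr(\mathcal E).$$

For large $n$, apply Lemma A.8 conditionally on $G$. Take for $\mathcal T$ the traces of $A_\delta$ that are not traces of $G$, and take $\pi_j=c\,\beta_n(p,j)1_{j\ge k}$. This gives

$$\Pr(\mathcal E)\le cB\,\big(T_{A_\delta}(Mn)-T_G(Mn)\big).$$

Divide by $n^VB$. Let $n\to\infty$, then $\lambda\to\infty$, then $\delta\to0$.

- The first two terms vanish, by Lemmas A.9 and A.7.
- The third is at most $\kappa(\Gamma_p)$, by Lemma A.10.
- The fourth is at most $c\,\tau(\Gamma_p\setminus F(E))$, by Lemmas A.1 and A.6, with $c$ independent of the chart.

Enlarging the chart, we obtain

$$\limsup\rho_n/(n^VB)\le\kappa(\Gamma_p).\tag{7}$$

**Localization.** Now let $v$ be a local dimension. Call an open set $O\subset\bar\Gamma$ *small* if it meets $\Gamma_p$ and $\Gamma\cap O$ has VC dimension at most $v$. The family $\Gamma\cap O$ has closure $\bar O$ and satisfies Assumption 2.1 with the same $p$. We used $V$ only as an upper bound on the VC dimension, so everything above applies to this family in dimension $v$.

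Finitely many small sets cover $\Gamma_p$. This gives the charts in (3), shows that $\kappa$ is finite, and identifies its null sets. The proof of (6) used only Lemma A.10, so $\liminf\rho_n/(n^vB_n)\ge K$.

Let $A\subset\bar\Gamma$ be closed and let $r>0$. Partition $\Gamma_p$ into finitely many pieces of small diameter with $\kappa$-null boundaries. Intersect their closures with $A$ and enlarge the nonempty intersections slightly. This covers $A\cap\Gamma_p$ by small sets $O_i$ with $\sum_i\kappa(\bar O_i)\le\kappa(A)+r$.

The compact set $A\setminus\bigcup_iO_i$ misses some $A_\delta$, so it contributes $o(B_n)$ by Lemma A.9. Apply (7) to each $\Gamma\cap O_i$, using the restrictions of our charts, and let $r\to0$. We get

$$\limsup\Pr\Omega_n(A)/(n^vB)\le\kappa(A).$$

With $A=\bar\Gamma$ and the two choices of $k$, this proves (i) and (ii). If $K>0$, it also gives $\limsup\Pr\{C_n\in A\mid\Omega_n(\Gamma)\}\le\kappa(A)/K$ for every closed $A$, along the sequences in (i). The portmanteau theorem gives (iii). ∎
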